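# Maximum Entropy Density Control of Discrete-Time Linear Systems with $M$-Level Inputs: A Two-Sided Data-Rate Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies maximum entropy density control of a noise-free, time-invariant, discrete-time linear system whose input takes at most $M\ge2$ values at each step. The values may vary with time but are fixed in advance, and the policy may randomize. Let $D_+$ and $D_-$ be the products of the moduli of the unstable eigenvalues of the state matrix and of its inverse. We first prove that, with suitable values, every compactly supported Hölder density can be steered exactly to every other in finite time if and only if the system is reachable, the state matrix is invertible, and $M>\max\{D_+,D_-\}$. Equally spaced levels suffice, and the horizon is logarithmic in a bound on the support radius and the Hölder constant. Next, under the same conditions, we determine the entropy per step that a feasible, possibly history-dependent, policy can have over long horizons. It ranges exactly from $\max\{0,\log(D_-/D_+)\}$ to $\log(M/D_+)$. Finally, we show that randomization cannot in general be removed, even when the entropy regularization vanishes.

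## I. Introduction

Density control seeks a feedback policy that carries the state of a dynamical system from one probability density to another [1]. Ito and Kashima [2], [3] added an entropy reward to this problem for discrete-time linear systems. The resulting maximum entropy (MaxEnt) density control reconciles two demands: the policy should be random enough to explore, and the state should end with a prescribed distribution. For quadratic cost and Gaussian end points, [3] finds the optimal policy in closed form. It also shows that the problem is equivalent to one for a backward system, and that the policy becomes deterministic as the entropy weight tends to zero.

These results draw on a continuum of inputs. A digital actuator, or an agent with a finite action set, has only $M$ choices per step, so the two demands compete for a budget of $\log M$. How many levels does exact density control need, and how much entropy is left for exploration? We answer both questions for $x_{k+1}=Ax_k+Bu_k$, with levels that may vary in time but are fixed in advance. The answers involve the eigenvalues $\lambda_i$ of $A$ through

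$$
D_+:=\prod_{i=1}^n\max\{1,|\lambda_i|\},\qquad D_-:=\prod_{i=1}^n\max\{1,|\lambda_i|^{-1}\},\qquad D:=\max\{D_+,D_-\}.
$$

*Contributions:* Our results are the following.

1) Exact steering between all compactly supported Hölder densities is possible with $M\ge2$ levels if and only if $A$ is invertible, $(A,B)$ is reachable, and $M>D$ (Theorems 1 and 2). This holds for every pair $(A,B)$, with no genericity or full-actuation assumption. One schedule of equally spaced levels serves all densities whose support radius and Hölder constant are at most $K$, in $O(\log K)$ steps. For arbitrary densities, including Gaussians, $D$ is also the threshold for approximate steering in total variation (Corollary 1).

2) For compactly supported Hölder densities and under the same conditions, we find the exact asymptotic range of the policy entropy (Theorem 3). The largest entropy per step is $\log(M/D_+)$. This gives the long-run optimal MaxEnt cost, minimized over the levels, in closed form (Corollary 2).

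3) The least entropy per step, over history-dependent policies, is $\max\{0,-\log|\det A|\}$, and an unregularized optimal policy attains it asymptotically. Moreover, there is a pair of Lipschitz densities that no deterministic policy with finitely many levels can connect, whatever the linear system (Proposition 5).

*Related work:* Discrete-time distribution steering with unquantized inputs is treated in [2]–[6]. The closest general theory is [4], which solves nonlinear MaxEnt problems under a feasibility assumption. Its optimality results extend to discrete inputs, but its sufficient conditions for feasibility require a continuous input set. Feasibility in [6] rests on point-to-point reachability, which fails for finitely many levels.

The classical data-rate theorem gives the threshold $\log D_+$ for stabilization over a digital channel [7]–[10]. Stable modes cost nothing there. The decoder also has memory, as in the zooming quantizers of [11]. Our converse covers deterministic decoders with memory, while in our construction the input is an affine function of the current symbol alone.

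Time-invariant levels have been studied through reachability [12] and iterated function systems [13], [14]. For example, the attractor of a stable, reachable, single-input system with two levels has interior if $D_-\le2^{1/n}$ [13]. Those works concern sets or invariant measures rather than exact finite-time transfer. Our sufficiency theorem does not extend to time-invariant levels (Remark 2).

We borrow three ideas. The second-moment argument is modeled on channel resolvability [15] and on the analysis of random self-affine measures [16]. Smoothing by random subset sums goes back to Erdős and Rényi [17]. Removing a discrepancy exactly with finitely many random translations is the idea of Laczkovich's circle squaring [18], which we use in the flow form of Marks and Unger [19]. Those theorems do not give the sharp number of translations. Here the translations must also be sums of one level per time step, along directions that can become exponentially close to parallel.

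*Organization:* Section II states the problem. Section III constructs feasible policies, and Section IV uses the backward system to prove that the threshold is sharp. Section V treats the policy entropy and the zero-noise limit. Sections VI and VII contain examples and conclusions. The longer proofs are in the appendices.

*Notation:* For integers $k<l$, let $[k,l):=\{k,\dots,l-1\}$. A *block* is a set of $n$ consecutive integers. We write $\#$ for cardinality, $\operatorname{vol}$ for Lebesgue measure, and $\mathbb B(r)$ for the closed Euclidean ball of radius $r$ about the origin. The Hölder seminorm is $[f]_\gamma:=\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|^\gamma$. For an invertible matrix $L$, let $f_L(z):=f(L^{-1}z)/|\det L|$. The Fourier transform of a measure is $\hat\nu(\xi):=\int e^{-i\xi^\top s}\nu(\mathrm ds)$. Unnumbered positive constants $c,C$ may change from line to line.

## II. Problem Formulation and Preliminary Analysis

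Fix $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and an integer $M\ge2$. An *$M$-level schedule* of length $N\ge1$ is a sequence of nonempty sets $U_0,\dots,U_{N-1}\subset\mathbb R^m$ with $\#U_k\le M$. It is *uniform* if each set has the form $U_k=\{o_k+j\Delta_k:j\in[0,M)\}$.

**Problem 1 (MaxEnt density control with $M$-level inputs).** Given a schedule, densities $\rho_0,\rho_{\rm f}$, and $\varepsilon\ge0$, find a policy $\pi=\{\pi_k\}$ that solves

$$
\begin{aligned}
&\text{minimize}&&\mathbb E\sum_{k=0}^{N-1}\left(\frac12\begin{bmatrix}x_k\\u_k\end{bmatrix}^{\top}\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\begin{bmatrix}x_k\\u_k\end{bmatrix}-\varepsilon\mathcal H(\pi_k(\cdot|h_k))\right)\\
&\text{subject to}&&x_{k+1}=Ax_k+Bu_k,\quad u_k\in U_k,\quad u_k\sim\pi_k(\cdot|h_k),\\
&&&x_0\sim\rho_0,\quad x_N\sim\rho_{\rm f}.
\end{aligned}
$$

Here the weight matrix is positive semidefinite, $h_k:=(x_0,u_0,\dots,u_{k-1},x_k)$, and $\mathcal H$ is the Shannon entropy. ◇

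For $\gamma\in(0,1]$ and $K\ge2$, let $\mathcal P_\gamma(K)$ be the set of probability densities that vanish outside $\mathbb B(K)$ and satisfy $[\rho]_\gamma\le K$. They are bounded by $K^2$. Their supports need not be connected.

Put $\mathcal U:=\prod_kU_k$, $\Phi:=A^N$, and $\Gamma u:=\sum_kA^{N-1-k}Bu_k$, so that $x_N=\Phi x_0+\Gamma u$. A policy determines the joint density $p_u(x)$ of $(x_0,u)$ on $\mathbb R^n\times\mathcal U$, which we call its *plan*. Conversely, every joint density with first marginal $\rho_0$ comes from a policy, by successive conditioning. For invertible $A$, a plan $p\ge0$ is feasible exactly when, almost everywhere,

$$
\sum_up_u(x)=\rho_0(x),\qquad \frac1{|\det\Phi|}\sum_up_u\bigl(\Phi^{-1}(y-\Gamma u)\bigr)=\rho_{\rm f}(y).\tag{1}
$$

By the chain rule, the total policy entropy is

$$
\mathsf H:=\sum_k\mathbb E\,\mathcal H(\pi_k(\cdot|h_k))=H(u|x_0)=-\sum_u\int p_u\log\frac{p_u}{\rho_0}.\tag{2}
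$$

The next facts are standard; compare [4, Proposition 3 and Theorem 1].

**Proposition 1.** Let $A$ be invertible and $\rho_0,\rho_{\rm f}\in\mathcal P_\gamma(K)$, and suppose that Problem 1 is feasible.

(i) Any feasible policy can be replaced by a feasible current state feedback $\pi_k(\cdot|x_k)$ with the same quadratic cost and no smaller entropy.

(ii) An optimal policy exists. If $\varepsilon>0$, the optimal plan is unique and is generated by a current state feedback. ◇

*Proof.* Use the conditional law of $u_k$ given $x_k$ as the new policy. By induction, the law of each $(x_k,u_k)$ is unchanged, and $H(u_k|x_k)\ge H(u_k|h_k)$. This proves (i).

The feasible plans form a bounded closed convex subset of $L^2(\mathbb B(K))^{\mathcal U}$, which is weakly compact. On this set the quadratic cost is linear and continuous, and (2) is strictly concave and norm continuous. The objective is therefore weakly lower semicontinuous, and it is strictly convex if $\varepsilon>0$. Together with (i), this proves (ii). ∎

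The difficulty thus lies in feasibility. We will see that the following assumptions are exactly what is needed.

**Assumption 1.** $A$ is invertible and $(A,B)$ is reachable. ◇

**Assumption 2.** $M>D$. ◇

## III. Solution to the Density Control Problem with $M$ Levels

We construct a solution of (1) from three ingredients. First, we bound the loss in the reachability Gramian when some time steps are deleted (Proposition 2). This bound yields weights on the input sequences that solve (1) up to an exponentially small uniform error (Proposition 3). A bounded number of further steps removes that error (Proposition 4).

For a finite set $J\subset\mathbb Z$, define

$$
G(J):=\sum_{k\in J}A^kBB^\top(A^k)^\top .
$$

Under Assumption 1, $G(J)\succ0$ whenever $J$ contains a block. Appendix A proves the following estimate.

**Proposition 2.** Suppose that Assumption 1 holds, and let $\bar D>D$. There is $C$ such that, for every finite integer interval $\mathcal I$ and every $J\subset\mathcal I$ containing a block,

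$$
\det G(\mathcal I)\le C\bar D^{\,2\#(\mathcal I\setminus J)}\det G(J).\tag{3}
$$

Moreover, for all $N\ge1$,

$$
\det G([0,N))\le CN^{2n^2}D_+^{2N}.\tag{4}
$$

◇

The proof runs forward on one side of the block and backward on the other, as [3] does around the intermediate time in its reachability assumption. This is why the maximum of $D_+$ and $D_-$ appears rather than their product.

Given weights $w_u\ge0$, $u\in\mathcal U$, define forward and backward operators by

$$
\mathsf Ff(x):=\sum_uw_uf(\Phi x+\Gamma u),\qquad
\mathsf Bf(y):=\frac1{|\det\Phi|}\sum_uw_uf\bigl(\Phi^{-1}(y-\Gamma u)\bigr).
$$

For $p_u(x)=w_ua(x)b(\Phi x+\Gamma u)$, the two left-hand sides in (1) are

$$
a\,\mathsf Fb\qquad\text{and}\qquad b\,\mathsf Ba.\tag{5}
$$

We therefore want $\mathsf F$ and $\mathsf B$ to send densities to nearly constant functions. Such weights are constructed in Appendix B.

**Proposition 3.** Suppose that Assumptions 1 and 2 hold, and let $\alpha>0$. There are $\kappa_1\in(0,1)$ and $C_1$ with the following property. For each integer $\ell\ge0$ and all sufficiently large $N$, there are a uniform $M$-level schedule with $U_k=\{0\}$ for $k\ge N-\ell$ and weights satisfying

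$$
0\le w_u\le e^{\alpha N}(D_+/M)^N\tag{6}
$$

such that, with $\delta:=e^{-\kappa_1N}$,

$$
|\mathsf F\rho-1|,\ |\mathsf B\rho-1|\le C_1K^{n+1}\delta^\gamma\quad\text{on }\mathbb B(K)\tag{7}
$$

whenever $\rho\in\mathcal P_\gamma(K)$ and $K+2\le1/\delta$. ◇

The last $\ell$ steps are kept for the exact correction. The next statement is a version for Hölder functions of the bounded flows in [19]. Its proof is in Appendix C.

**Proposition 4.** Suppose that Assumption 1 holds, and let $\gamma'\in(0,1]$. There are an integer $\ell\ge1$, a constant $C_2\ge1$, and vectors $v_k\in\operatorname{ran}(A^kB)\cap\mathbb B(C_2)$, $k\in[0,\ell)$, with the following property. If a function $E$ vanishes outside $\mathbb B(1)$, $\int E=0$, and $[E]_{\gamma'}<\infty$, then

$$
E=\sum_{k=0}^{\ell-1}\bigl(f_k-f_k(\cdot-v_k)\bigr)
$$

for Borel functions $f_k$ that vanish outside $\mathbb B(C_2)$ and satisfy $|f_k|\le C_2[E]_{\gamma'}$. ◇

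Appendix D combines Propositions 3 and 4 into the main result of this section.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $\gamma\in(0,1]$ and $\alpha>0$. There is $C=C(A,B,M,\gamma,\alpha)$ such that, for every $K\ge2$ and $N\ge C\log K$, some uniform $M$-level schedule of length $N$ has the following property. For all $\rho_0,\rho_{\rm f}\in\mathcal P_\gamma(K)$, a randomized current state feedback steers $\rho_0$ exactly to $\rho_{\rm f}$, with

$$
\mathsf H\ge N\bigl(\log(M/D_+)-\alpha\bigr).\tag{8}
$$

In particular, for this schedule and every $\varepsilon>0$, Problem 1 has a unique optimal plan. ◇

**Remark 1.** The order $\log K$ is optimal. The volume of the support grows by at most the factor $M|\det A|>1$ per step. Passing from support $\mathbb B(1)$ to support $\mathbb B(K)$ thus takes at least $n\log K/\log(M|\det A|)$ steps.

For fixed $K$, the levels can be kept bounded as $N\to\infty$. It suffices to concatenate schedules whose lengths lie between $\lceil C\log K\rceil$ and twice that number. ◇

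**Remark 2.** Time variation of the levels cannot be dropped. Consider $x_{k+1}=x_k+u_k$ with $U_k\equiv\{o,o+\Delta\}$ and $\Delta\ne0$. Every policy preserves the modulus of the characteristic function of the state at $2\pi/\Delta$. Let $\rho_0$ be the average of two centered triangular densities whose widths have an irrational ratio. Then $0<\hat\rho_0<1$ away from the origin. Hence $\rho_0*\rho_0$ is unreachable for all $o,\Delta,N$, although $D=1$. ◇

## IV. The Backward Problem and Sharpness of the Threshold

For invertible $A$, a plan can also be generated backward. One draws $x_N$, then $u_{N-1},\dots,u_0$, and sets $x_k=A^{-1}x_{k+1}-A^{-1}Bu_k$. The entropy of this backward policy is $H(u|x_N)$. For each $u$, the map $x_0\mapsto x_N$ has Jacobian $|\det A|^N=(D_+/D_-)^N$. Comparing the joint entropies of $(x_0,u)$ and $(x_N,u)$ gives, for end points in $\mathcal P_\gamma(K)$,

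$$
H(u|x_0)-H(u|x_N)=N\log\frac{D_-}{D_+}+\mathsf h(\rho_{\rm f})-\mathsf h(\rho_0),\tag{9}
$$

where $\mathsf h$ is the differential entropy. The right-hand side does not depend on the policy, so the forward–backward equivalence of [3] survives quantization. Reversal exchanges $D_+$ and $D_-$, and both must therefore enter the threshold.

**Theorem 2.** For any $A$, $B$, and $M\ge2$, the following are equivalent.

(i) For every pair of smooth compactly supported densities, Problem 1 is feasible for some $M$-level schedule.

(ii) The same holds for every pair of compactly supported Hölder densities.

(iii) $A$ is invertible, $(A,B)$ is reachable, and $M>\max\{D_+,D_-\}$. ◇

*Proof.* Theorem 1 gives (iii)⇒(ii), and (ii)⇒(i) is clear. Assume (i).

If $A$ were singular, $x_N$ would lie in finitely many proper affine subspaces and would have no density. If $(A,B)$ were not reachable, a zero initial mean would force $\mathbb Ex_N$ into the proper reachable subspace. Thus Assumption 1 holds.

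Let $P_-$ and $P_+$ be the spectral projections of $A$ for the eigenvalues strictly inside and outside the unit circle. We measure volume within their ranges. There are at most $M^N$ input sequences. Hence, for each $r>0$, there are sets $X_\pm$, determined by the schedule and $r$, such that

$$
\begin{aligned}
x_0\in\mathbb B(r)&\ \Rightarrow\ P_-x_N\in X_-,&\qquad\operatorname{vol}X_-&\le(M/D_-)^N\operatorname{vol}P_-\mathbb B(r),\\
x_N\in\mathbb B(r)&\ \Rightarrow\ P_+x_0\in X_+,&\qquad\operatorname{vol}X_+&\le(M/D_+)^N\operatorname{vol}P_+\mathbb B(r).
\end{aligned}\tag{10}
$$

If $M\le D_-$, then $P_-\ne0$, and a density supported in $\mathbb B(1)$ cannot be steered to one that is positive on $\mathbb B(2)$. If $M\le D_+$, the opposite transfer is impossible. ∎

The necessity proof uses only the number of input sequences. It therefore applies also when the levels depend deterministically on past symbols.

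For general densities, including the Gaussians of [3], we obtain a zero–one law.

**Corollary 1.** Suppose that Assumption 1 holds, and let $\rho_0,\rho_{\rm f}$ be arbitrary probability densities. Let $d_N\in[0,1]$ be the infimum of the total variation distance between the law of $x_N$ and $\rho_{\rm f}$, over $M$-level schedules of length $N$ and policies started from $\rho_0$.

(i) If $M>D$, then $d_N\to0$. If both densities are also Gaussian, then $d_N\le\exp(-e^{cN})$ for some $c>0$ and all large $N$.

(ii) If $M<D$, then $d_N\to1$. ◇

*Proof.* For (i), approximate both densities in $L^1$ by members of $\mathcal P_1(K)$ and apply the policy of Theorem 1, extended arbitrarily to all states. A Markov kernel does not increase total variation distance, so $d_N$ is at most the sum of the two approximation errors. For Gaussians, a smooth cutoff gives errors at most $e^{-cK^2}$, and we may take $K=e^{N/C}$.

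For (ii), choose $r$ so that both densities give $\mathbb B(r)$ mass close to one. One of the volume bounds in (10) tends to zero. If it is the first, the target mass of $\{P_-x\in X_-\}$ tends to zero uniformly over schedules, while $x_N$ lies in this set with probability close to one. If it is the second, $\mathbb P(x_N\in\mathbb B(r))$ tends to zero uniformly. ∎

## V. Policy Entropy and the Zero-Noise Limit

We now determine how random a feasible policy can be, and how random it must be. Define

$$
\underline H:=\max\{0,\log(D_-/D_+)\},\qquad\overline H:=\log(M/D_+).
$$

Assumption 2 is equivalent to $\underline H<\overline H$.

**Theorem 3.** Let $A$ be invertible. There is $C_0$, depending only on $A$, such that the following hold whenever $\rho_0,\rho_{\rm f}\in\mathcal P_\gamma(K)$ and Problem 1 is feasible.

(i) Every feasible policy satisfies

$$
N\underline H-C_0\log K\le\mathsf H\le N\overline H+C_0\log K .
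$$

(ii) For $\varepsilon=0$, some optimal policy, possibly history-dependent, satisfies $\mathsf H\le N\underline H+C_0\log K$.

(iii) Under the assumptions of Theorem 1 and for its schedule, every number $\mathsf H$ with $N\underline H+C_0\log K\le\mathsf H\le N(\overline H-\alpha)$ is the entropy of a feasible policy. ◇

*Proof.* Densities in $\mathcal P_\gamma(K)$ satisfy $-2\log K\le\mathsf h\le\log\operatorname{vol}\mathbb B(K)$. Both conditional entropies in (9) are nonnegative, which gives the lower bound in (i).

Entropy is at most the logarithm of the number of possible values. Jensen's inequality and $\rho_0\le K^2$ thus give

$$
\mathsf H\le\log\Bigl(K^2\sum_u\operatorname{vol}\{p_u>0\}\Bigr).\tag{11}
$$

At almost every point of $\{p_u>0\}$, both $x$ and $\Phi x+\Gamma u$ lie in $\mathbb B(K)$. Use the second condition for $P_+x$ and the first for $(I-P_+)x$. This yields $\operatorname{vol}\{p_u>0\}\le CK^nD_+^{-N}$ and proves the upper bound in (i).

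For $\varepsilon=0$, the optimal plans form a nonempty weakly compact face of the feasible set. By the Krein–Milman theorem, one of them is an extreme point of the feasible set. Appendix E shows that every extreme point satisfies

$$
\sum_u\operatorname{vol}\{p_u>0\}\le\bigl(1+|\det A|^{-N}\bigr)\operatorname{vol}\mathbb B(K).\tag{12}
$$

Now (11) gives (ii). Finally, (2) is continuous along the segment joining this plan to one satisfying (8). This gives (iii). ∎

**Corollary 2.** Suppose that Assumptions 1 and 2 hold. Fix compactly supported Hölder densities $\rho_0,\rho_{\rm f}$ and $\varepsilon\ge0$. Let $J_N$ be the infimum of the optimal value of Problem 1 over $M$-level schedules of length $N$. Then

$$
\lim_{N\to\infty}\frac{J_N}{N}=-\varepsilon\log\frac M{D_+}.
$$

◇

*Proof.* The lower bound follows from Theorem 3(i), since the quadratic cost is nonnegative.

For the upper bound, fix $\alpha>0$. Theorem 1 gives a current state feedback that steers $\rho_0$ to itself in some number $N_0$ of steps, with entropy at least $N_0(\overline H-\alpha)$. Multiply all states and levels by a small $a>0$. The entropy is unchanged, and the quadratic cost is multiplied by $a^2$, so we can make it at most $\alpha N_0$.

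Now steer $\rho_0$ to its scaled copy, repeat the scaled policy, and then steer to $\rho_{\rm f}$. By Theorem 1, the first and last phases can have lengths and costs bounded independently of $N$. Hence $\limsup J_N/N\le\alpha-\varepsilon(\overline H-\alpha)$. Let $\alpha\to0$. ∎

In [3], the optimal policy becomes deterministic as $\varepsilon\searrow0$. Here, if $|\det A|<1$, Theorem 3(i) keeps its entropy above $-N\log|\det A|-C_0\log K$ for every $\varepsilon$. Some randomization is needed even when $\underline H=0$.

**Proposition 5.** Let $\rho_0\propto\max\{0,1-\|x\|^2\}$ and $\rho_{\rm f}\propto\rho_0^2$. For all $A,B,M,N$ and every schedule, no deterministic policy is feasible. ◇

*Proof.* As in Theorem 2, we may assume that $A$ is invertible. A deterministic policy has $p_u(x)\in\{0,\rho_0(x)\}$. By (1), the final density agrees at almost every point with one of finitely many polynomials of degree at most two. Each of these agrees with the quartic $\rho_{\rm f}$ only on a null subset of $\mathbb B(1)$. ∎

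## VI. Examples

The table lists four reachable single-input systems, the least number of levels for each, and the entropy range at that number. The first row is the system in the numerical example of [3].

| $A$ | $B^\top$ | $D_+$ | $D_-$ | Least $M$ | $[\underline H,\overline H]$ in bits |
|---|---|---|---|---|---|
| $\begin{bmatrix}1.1&0.3\\0.1&1.2\end{bmatrix}$ | $(0.05,\,0.1)$ | $1.330$ | $1.031$ | $2$ | $[0,\,0.588]$ |
| $\begin{bmatrix}1&1\\0&1\end{bmatrix}$ | $(0,\,1)$ | $1$ | $1$ | $2$ | $[0,\,1]$ |
| $\operatorname{diag}(1.9,\,1/1.9)$ | $(1,\,1)$ | $1.9$ | $1.9$ | $2$ | $[0,\,0.074]$ |
| $0.1$ | $1$ | $1$ | $10$ | $11$ | $[3.322,\,3.459]$ |

In the third row, each mode alone needs about $0.93$ bits per step, yet one binary input serves both. The same symbols carry information about the unstable mode and supply randomness to the stable one. The last system needs no input for stabilization, but it needs eleven levels for density control.

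## VII. Conclusion

For noise-free time-invariant linear systems with scheduled input levels, we found the exact number of levels needed to steer between compactly supported Hölder densities. We also found the asymptotic range of policy entropies compatible with this task. Both answers reflect the symmetry between the forward and backward problems.

The schedules are obtained by a probabilistic existence argument, and we do not give an efficient way to compute the policies. We also leave open whether current state feedback attains the lower entropy rate $\underline H$.

## Appendix A. Proof of Proposition 2

In a Jordan basis of $A$, the $i$th diagonal entry of $G([0,N))$ is at most $CN^{2n}\max\{1,|\lambda_i|\}^{2N}$. Hadamard's inequality gives (4).

For (3), we use two facts. First, $G(J+p)=A^pG(J)(A^p)^\top$, so a ratio of two such determinants is invariant under a common shift. Second, if $G(J)\succ0$ and $k\notin J$, then

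$$
\frac{\det G(J\cup\{k\})}{\det G(J)}=\det\bigl(I+B^\top(A^k)^\top G(J)^{-1}A^kB\bigr),
$$

which can only decrease when $J$ is enlarged.

For $j\ge n$, let $a_j:=\det G([0,j+1))/\det G([0,j))$. The two facts give

$$
a_{j+1}=\frac{\det G([-1,j+1))}{\det G([-1,j))}\le a_j .
$$

Thus $a_j$ converges, and by (4) its limit is at most $D_+^2<\bar D^2$. In particular, $\prod_j\max\{1,a_j/\bar D^2\}<\infty$.

Let $[p,p+n)\subset J$. Insert the missing indices $k\ge p+n$ in increasing order. When $k$ is inserted, the current set contains $[p,k)$, so the determinant grows by at most the factor $a_{k-p}$. These indices are distinct, so $j$ insertions contribute at most $C\bar D^{2j}$.

Next insert the missing indices $k<p$ in decreasing order. The reflection $k\mapsto-k$ replaces $A$ by $A^{-1}$ and $D_+$ by $D_-$, so the same bound applies. This proves (3).

## Appendix B. Proof of Proposition 3

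We will choose a small $\eta\in(0,1)$ with $(2n+1)\eta<\alpha$, and then a small $\eta'\in(0,1/8)$. Neither depends on $\ell$. Throughout, $N$ is sufficiently large. Put

$$
\beta:=e^{-\eta N},\qquad t:=\lfloor\eta'N\rfloor,\qquad N_1:=N-2t-\ell\ge N/2,
$$

$$
\Phi_1:=A^{N_1},\qquad\Sigma:=I+\Phi_1\Phi_1^\top,\qquad W(r):=\Sigma^{1/2}\mathbb B(r),\qquad V:=\bigl(\det G([0,N_1))\bigr)^{-1/2}.
$$

Both $\mathbb B(r)$ and $\Phi_1\mathbb B(r)$ lie in $W(r)$. The first and last blocks of $[0,N_1)$ show that $\Sigma\preceq CG([0,N_1))$.

Fix smooth probability densities $\phi$ and $\chi$ supported in $\mathbb B(1)$ and $\mathbb B(4)$, respectively, with $\chi\ge c_\chi>0$ on $\mathbb B(3)$. In Steps 1–3, $L$ ranges over the two matrices $\beta^2I$ and $\beta^2\Phi_1$.

**Step 1: A small average error.** For $k\in[0,N_1)$, take independent $g_k\sim\mathcal N(0,I)$ and put $v_k:=A^kBg_k$. Let $\nu$ give mass $M^{-N_1}$ to $\sum_k\omega_kv_k$ for each $\omega\in[0,M)^{N_1}$. Atoms keep their labels $\omega$ throughout. We have

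$$
\Psi(\xi):=\mathbb E|\hat\nu(\xi)|^2=\prod_{k=0}^{N_1-1}\frac1{M^2}\sum_{i,j\in[0,M)}\exp\Bigl(-\tfrac12(i-j)^2\|B^\top(A^k)^\top\xi\|^2\Bigr).
$$

Let $Z$ be the density of $\nu*\mathcal N(0,\beta^2\Sigma)$. Since $\Psi(\xi)\ge\exp(-M^2\xi^\top G([0,N_1))\xi/2)$, Plancherel's theorem gives

$$
\mathbb E\int Z^2\ge c_0V\tag{13}
$$

for some $c_0>0$.

Let $f\in\{\phi,\chi\}$ and $z\in W(\beta)$. The Fourier transform of $(\nu*f_L)(\cdot+z)-Z$ is $\hat\nu\,\mathfrak m$, where

$$
\mathfrak m(\xi):=\hat f(L^\top\xi)e^{i\xi^\top z}-e^{-\beta^2\xi^\top\Sigma\xi/2}.
$$

We have $\|L^\top\xi\|^2\le\beta^2\xi^\top\Sigma\xi$ and $|\xi^\top z|^2\le\beta^2\xi^\top\Sigma\xi$. Also, $\hat f$ is Lipschitz and rapidly decreasing, with $\hat f(0)=1$. Hence

$$
|\mathfrak m(\xi)|^2\le C\min\bigl\{\beta^2\xi^\top\Sigma\xi,\ (1+\|L^\top\xi\|^2)^{-n}\bigr\}.\tag{14}
$$

By Assumption 2, we can fix $\bar D\in(D,M)$ and $r_0>0$ such that $\vartheta:=\bar D(M^{-1}+e^{-r_0^2/2})<1$. Let $T(\xi)$ be the set of $k\in[0,N_1)$ for which some entry of $B^\top(A^k)^\top\xi$ exceeds $r_0$ in modulus. This set is constant on each face of an arrangement of at most $2mN$ hyperplanes. It therefore takes at most $CN^n$ values [20, Chapter 6].

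Fix one value $T$, and put $j:=\#T$ and $J:=[0,N_1)\setminus T$. On $X_T:=\{\xi:T(\xi)=T\}$,

$$
\Psi(\xi)\le(\vartheta/\bar D)^j,\qquad\xi^\top G(J)\xi\le CN.\tag{15}
$$

*Case 1: $n(j+1)\le N_1$.* Then $J$ contains one of the first $j+1$ disjoint blocks of $[0,N_1)$ and one of the last $j+1$. If $[p,p+n)\subset J$, reachability gives $\|(A^p)^\top\xi\|\le C$ on $X_T$. The first block thus bounds $\|\xi\|$, and the second bounds $\|\Phi_1^\top\xi\|$, by $C^{j+1}$. So $\xi^\top\Sigma\xi\le C_3^{j+1}$ for some $C_3>1$.

Fix $a\in(0,1]$ with $\vartheta C_3^a\le1$. By (14) and $\min\{1,x\}\le x^a$, we get $|\mathfrak m|^2\le C\beta^{2a}C_3^{aj}$. By (3) and (15), $\operatorname{vol}X_T\le CN^{n/2}\bar D^jV$. Therefore

$$
\int_{X_T}\Psi|\mathfrak m|^2\le CN^{n/2}\beta^{2a}V.
$$

*Case 2: $n(j+1)>N_1$.* By (14) and (15),

$$
\int_{X_T}|\mathfrak m|^2\le C\int_{\mathbb R^n}\Bigl(1+\frac{\xi^\top(LL^\top+G(J))\xi}{N}\Bigr)^{-n}\mathrm d\xi\le\frac{CN^{n/2}}{\det(LL^\top+G(J))^{1/2}}.
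$$

Let $J':=J\cup[-n,0)$ if $L=\beta^2I$, and $J':=J\cup[N_1,N_1+n)$ otherwise. Then $G(J')\preceq C\beta^{-4}(LL^\top+G(J))$. Applying (3) to $J'$ inside the interval $J'\cup T$ gives $\det G(J')\ge c\bar D^{-2j}V^{-2}$. Since $j>N/(2n)-1$,

$$
\int_{X_T}\Psi|\mathfrak m|^2\le CN^{n/2}\beta^{-2n}\vartheta^{N/(2n)}V.
$$

Fix $\eta$ so small that $\beta^{-2n}\vartheta^{N/(2n)}$ decays exponentially. Summing over $T$, we find $c_1>0$, independent of $\eta'$ and $\ell$, such that

$$
\int\Psi|\mathfrak m|^2\le e^{-6c_1N}V,\tag{16}
$$

uniformly in $f$, $L$, and $z$.

Let $\mathcal E(z_0)$ be the sum, over the four pairs $(f,L)$, of the average of $|(\nu*f_L)(z_0+z)-Z(z_0)|^2$ over $z\in W(\beta)$. By (13), (16), Plancherel's theorem, and $\int Z=1$,

$$
\mathbb E\int\Bigl(Z^2-\tfrac12c_0VZ-e^{5c_1N}\mathcal E\Bigr)\mathrm dz_0>0 .
$$

Fix nonzero vectors $g_k$ and a point $z_0$ at which the integrand is positive. Let $w$ be $\nu$ translated by $-z_0$ and divided by $Z(z_0)$. Then each labeled atom has weight at most $CM^{-N_1}/V$, and

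$$
\int_{W(\beta)}|w*f_L-1|\le e^{-5c_1N/2}\operatorname{vol}W(\beta).\tag{17}
$$

**Step 2: Removing peaks.** Call an atom at $s$ *$L$-crowded* if

$$
w(s+L\mathbb B(2))>2|\det L|/c_\chi .
$$

Obtain $w'$ from $w$ by deleting the atoms that lie outside $W(3\beta/4)$ or are crowded for either $L$. Put $F_L:=w'*\phi_L$.

All atoms contributing to $F_L$ at a given point lie within $L\mathbb B(2)$ of any one of them. Their total weight is therefore at most $2|\det L|/c_\chi$, and so

$$
0\le F_L\le C,\qquad\|\nabla F_L\|\le C\|L^{-1}\|\le e^{CN}.\tag{18}
$$

If $s\in W(3\beta/4)$ is $L$-crowded, then $s+L\mathbb B(1)$ lies in $W(\beta)\cap\{w*\chi_L>2\}$. Since $\phi\le C\chi$ and $\int\phi_L=1$, the total weight of such atoms is at most

$$
C\int_{W(\beta)\cap\{w*\chi_L>2\}}w*\chi_L\le2C\int_{W(\beta)}|w*\chi_L-1|.
$$

Atoms outside $W(3\beta/4)$ do not contribute to $w*\phi_L$ on $W(\beta/2)$. Thus (17) and Markov's inequality show that

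$$
\mathcal B:=\bigl\{z\in W(\beta/2):\max_L|F_L(z)-1|>e^{-c_1N}\bigr\}
$$

has volume at most $e^{-c_1N}\operatorname{vol}W(\beta/2)$.

**Step 3: A small uniform error.** For the $2t$ indices $k\in[-t,0)\cup[N_1,N_1+t)$, take independent $g_k\sim\mathcal N(0,\sigma^2I)$ and put $v_k:=A^kBg_k$. For $\omega\in\{0,1\}^{2t}$, let $s(\omega):=\sum_k\omega_kv_k$. Let $\nu'$ give mass $4^{-t}$ to each $s(\omega)$.

We have $\|\Sigma^{-1/2}v_k\|\le C^t\|g_k\|$. Choose $\sigma:=\beta C_4^{-t}$, with $C_4$ so large that $\mathbb E\sum_k\|\Sigma^{-1/2}v_k\|\le\beta/8$. With probability at least $1/2$,

$$
s(\omega)\in W(\beta/4)\quad\text{for all }\omega.\tag{19}
$$

For $1\le i\le t/n$, form the *double block*

$$
I_i:=[-in,-in+n)\cup[N_1+in-n,N_1+in).
$$

The vectors $y_i:=\sum_{k\in I_i}v_k$ are independent Gaussians with covariance $\sigma^2G(I_i)\succeq C^{-t}\beta^2\Sigma$. Indeed, the first half of $I_i$ controls the identity matrix and the second controls $\Phi_1\Phi_1^\top$. Bounding their densities gives

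$$
\sup_z\mathbb P(z-y_i\in\mathcal B)\le C_5^te^{-c_1N}.\tag{20}
$$

By (18), there is a net $\mathcal Z\subset W(\beta/4)$ of at most $e^{C_6N}$ points whose mesh, multiplied by the Lipschitz constant of either $F_L$, is at most $e^{-c_1N}$. The constants $C_5,C_6$ do not depend on $\eta'$ or $\ell$. Fix an integer $d>2C_6/c_1$, and take $\eta'$ so small that $(4C_5)^t\le e^{c_1N/2}$.

Form $\lfloor t/(nd)\rfloor$ disjoint groups of $d$ double blocks each. Call a tuple $(\omega^1,\dots,\omega^d)$ *separated* if, in some group, each $\omega^i$ equals $1$ on the $i$th double block and $0$ on the others. Conditionally on the vectors outside that group, the points $s(\omega^i)$ are translates of distinct independent vectors $y_i$.

There are at most $4^{td}$ tuples. By (20), the probability that some $z\in\mathcal Z$ and some separated tuple satisfy $z-s(\omega^i)\in\mathcal B$ for all $i$ is at most

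$$
e^{C_6N}\bigl(4^tC_5^te^{-c_1N}\bigr)^d\le e^{(C_6-dc_1/2)N}\to0 .
$$

Fix nonzero vectors $g_k$ for which this event fails and (19) holds.

For $z\in\mathcal Z$, the set $\{\omega:z-s(\omega)\in\mathcal B\}$ contains no separated tuple. In each group, it must therefore omit at least one of the $4^{nd}$ binary patterns. Its proportion in $\{0,1\}^{2t}$ is at most $(1-4^{-nd})^{\lfloor t/(nd)\rfloor}$. Use (18) for these $\omega$, use the definition of $\mathcal B$ for the others, and pass from the net to all points. We obtain $c_2>0$, independent of $\ell$, such that on $W(\beta/4)$,

$$
|w'*\nu'*\phi_L-1|\le2e^{-c_1N}+C(1-4^{-nd})^{\lfloor t/(nd)\rfloor}\le e^{-c_2N}.\tag{21}
$$

**Step 4: The schedule.** We also require $\eta'$ to be so small that $\|A^{\pm t}\|\le\beta^{-1/4}$ and $M^{2t}\le\beta^{-1}$. Let $\Theta:=\beta^{-3/2}A^{t+\ell}$. Let $\widetilde w$ be the image of $w'*\nu'$ under $\Theta$, multiplied by $|\det\Theta|$. Its atoms have the form

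$$
-\Theta z_0+\sum_{k=-t}^{N_1+t-1}A^{k+t+\ell}B\bigl(\omega_k\beta^{-3/2}g_k\bigr),\qquad\omega_k\in[0,M).
$$

The exponents of $A$ run through $[\ell,N)$, which corresponds to the times $[0,N-\ell)$. By reachability, offsets at $n$ consecutive such times produce $-\Theta z_0$. Hence $\widetilde w$ assigns weights $w_u$ to the points $\Gamma u$ of a uniform schedule as in the statement, and distinct labels give distinct input sequences.

By (4), with $C$ now allowed to depend on $\ell$,

$$
w_u\le C|\det\Theta|M^{-N_1}/V\le CN^{n^2}\beta^{-2n-1}(D_+/M)^N .
$$

This proves (6), because $(2n+1)\eta<\alpha$.

Put $\kappa_1:=\min\{c_2,\eta/5\}$, $L_1:=\beta^{1/2}A^{t+\ell}$, and $L_2:=\beta^{1/2}A^{-t}$. Then $\|L_1\|,\|L_2\|\le\delta$, and the two matrices $\Theta L$ are $L_1$ and $\Phi L_2$. For $x,y\in\mathbb B(1/\delta)$,

$$
\Theta^{-1}(y-\Phi x)=\beta^{3/2}\bigl(A^{-t-\ell}y-\Phi_1A^tx\bigr)\in W(C\beta^{21/20})\subset W(\beta/4).
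$$

For such $x,y$, (21) therefore gives

$$
|(\widetilde w*\phi_{L_1})(y-\Phi x)-1|\le\delta,\qquad|(\widetilde w*\phi_{\Phi L_2})(y-\Phi x)-1|\le\delta.\tag{22}
$$

**Step 5: Hölder densities.** Let $x\in\mathbb B(K)$. Integrating the first estimate in (22) against $\rho(y)$ shows that

$$
\sum_uw_u\int\rho(\Phi x+\Gamma u+L_1z)\phi(z)\,\mathrm dz
$$

is within $\delta$ of $1$. Each integral differs from $\rho(\Phi x+\Gamma u)$ by at most $K\delta^\gamma$, and both vanish unless $\|\Phi x+\Gamma u\|\le K+1$. Integrating (22) over $y\in\mathbb B(K+2)$ bounds the total weight of these $u$ by $2\operatorname{vol}\mathbb B(K+2)$. This proves (7) for $\mathsf F$, with $C_1$ depending only on $n$.

For $\mathsf B$, note that

$$
(\widetilde w*\phi_{\Phi L_2})(y-\Phi x)=\frac1{|\det\Phi|}\sum_uw_u\,\phi_{L_2}\bigl(\Phi^{-1}(y-\Gamma u)-x\bigr).
$$

The same argument, integrating the second estimate in (22) over $x$, completes the proof.

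## Appendix C. Proof of Proposition 4

Over any block, the ranges of the matrices $A^kB$ span $\mathbb R^n$. We can therefore choose one vector $v_k$ from each of the first $n$ disjoint blocks so that the chosen vectors form a basis. Set the other $v_k$ in these blocks to zero. Let $\Lambda$ be the lattice generated by this basis, and let $\Lambda^*:=\{\xi:\xi^\top\Lambda\subset2\pi\mathbb Z\}$.

On the next $b$ blocks, where $b\gamma'/12>n$, take $v_k=A^kBg_k$ with independent standard Gaussian $g_k$. Put $\ell:=n(n+b)$. For $\xi\in\Lambda^*\setminus\{0\}$, each of these blocks contains an index for which $\xi^\top v_k$ has standard deviation at least $c\|\xi\|$. Modulo $2\pi$, this variable has a density bounded uniformly in $\xi$. Thus

$$
\mathbb P\Bigl(\max_k\operatorname{dist}(\xi^\top v_k,2\pi\mathbb Z)\le a\|\xi\|^{-\gamma'/12}\Bigr)\le(Ca)^b\|\xi\|^{-b\gamma'/12}.
$$

For small $a>0$, the sum over $\xi$ is less than one. Fix vectors for which none of these events occurs.

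On $\Lambda$-periodic functions, define

$$
\mathsf Tf:=\frac1{2\ell}\sum_{k=0}^{\ell-1}\bigl(f+f(\cdot-v_k)\bigr).
$$

This operator does not increase the supremum norm. Its Fourier multiplier at $\xi\ne0$ has modulus at most

$$
\frac1\ell\sum_k|\cos(\xi^\top v_k/2)|\le\exp\bigl(-c\|\xi\|^{-\gamma'/6}\bigr).
$$

By homogeneity, assume $[E]_{\gamma'}=1$. The periodization $\bar E:=\sum_{\lambda\in\Lambda}E(\cdot+\lambda)$ has mean zero, and its supremum norm and Hölder seminorm are at most $C$. For $j\ge1$, convolution with $\mathcal N(0,j^{-4/\gamma'}I)$ changes $\bar E$ by at most $Cj^{-2}$. Expanding the smoothed function in a Fourier series gives

$$
\|\mathsf T^j\bar E\|_\infty\le Cj^{-2}+C\sum_{\xi\in\Lambda^*\setminus\{0\}}\exp\Bigl(-cj\|\xi\|^{-\gamma'/6}-\tfrac12j^{-4/\gamma'}\|\xi\|^2\Bigr).
$$

Each of the polynomially many terms with $\|\xi\|\le j^{3/\gamma'}$ is at most $e^{-c\sqrt j}$. Every other term is at most $\exp(-\|\xi\|^{2/3}/2)$. The right-hand side is therefore at most $Cj^{-2}$.

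Consequently, $\bar f:=\sum_{j\ge0}\mathsf T^j\bar E$ converges uniformly, $|\bar f|\le C$, and

$$
\bar E=\bar f-\mathsf T\bar f=\frac1{2\ell}\sum_k\bigl(\bar f-\bar f(\cdot-v_k)\bigr).
$$

It remains to return from the torus to $\mathbb R^n$. Let $\Omega$ be a half-open fundamental parallelepiped of $\Lambda$, and put $f:=\bar f\,\mathbf 1_\Omega/(2\ell)$. The function

$$
E':=E-\sum_k\bigl(f-f(\cdot-v_k)\bigr)
$$

is bounded by $C$, vanishes outside a fixed ball, and has zero periodization. With $E'_\lambda:=E'\mathbf 1_{\Omega+\lambda}$, it follows that

$$
E'=\sum_{\lambda\in\Lambda}\bigl(E'_\lambda-E'_\lambda(\cdot+\lambda)\bigr).
$$

Only a fixed finite set of $\lambda$ contributes. Along a lattice path from $0$ to $\lambda$, each summand telescopes into differences $g-g(\cdot-v_k)$, where $v_k$ is a basis vector and $g$ is a translate of $\pm E'_\lambda$. Collecting the terms for each $k$ proves the proposition.

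## Appendix D. Proof of Theorem 1

We may assume $\alpha\le1$. The classes $\mathcal P_\gamma(K)$ increase with $K$. It therefore suffices to find $\kappa>0$ and $N_0$ such that the claim holds for $K=e^{\kappa N}$ and all $N\ge N_0$. The theorem then follows with $C=\max\{1/\kappa,N_0/\log2\}$.

Apply Proposition 3 with $\alpha/2$ in place of $\alpha$, and put $\tau:=\delta^{\gamma/2}$. In Step 2 we specify an exponent $\gamma'$ that does not depend on $\ell$ or $\kappa$. Let $\ell,C_2,v_k$ be given by Proposition 4 for that exponent. Below, $N$ is sufficiently large, uniformly in the pair of densities.

**Step 1: Reserving mass for the correction.** Put

$$
\mu:=\frac1{2\operatorname{vol}\mathbb B(K)},\qquad r:=\frac{(\mu/K)^{1/\gamma}}{3C_2}.
$$

Both are at most one. There is $y_0$ with $\rho_{\rm f}(y_0)\ge2\mu$, and so $\rho_{\rm f}\ge\mu$ on $y_0+\mathbb B(3C_2r)$.

Let $\zeta$ equal $\mu/(2\ell)$ on $y_0+\mathbb B(C_2r)$, vanish outside $y_0+\mathbb B(2C_2r)$, and be radially linear in between. Define

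$$
\rho':=\rho_{\rm f}+\sum_{k=0}^{\ell-1}\bigl(\zeta-\zeta(\cdot-rv_k)\bigr),\qquad\psi:=\phi_{rI}(\cdot-y_0),
$$

with $\phi$ as in Appendix B. Both are probability densities, and $\rho'\ge\mu/2$ on the support of $\psi$. Since $1/r$ is polynomial in $K$, the densities $\rho_0,\rho',\psi$ belong to $\mathcal P_\gamma(K')$ for $K':=K^q$, where $q$ depends only on $n$ and $\gamma$.

Choose $\kappa$ so small that

$$
K'+2\le1/\delta,\qquad C_1K'^{\,n+1}\delta^\gamma\le\tau,\qquad K'^2/\mu\le\tau^{-1/4},\qquad8K'^2\le e^{\alpha N/2}.\tag{23}
$$

By (7), $\mathsf F$ and $\mathsf B$ send each of these three densities to a function within $\tau$ of $1$ on $\mathbb B(K')$. Also, $4\tau\psi\le\rho'$.

**Step 2: Matching the initial density exactly.** On $\mathbb B(K')$, define

$$
b:=\frac{\rho'-4\tau\psi}{\mathsf B\rho_0},\qquad a:=\frac{\rho_0(1-\mathsf Fb)}{\mathsf F\psi},
$$

and extend both by zero. On $\mathbb B(K')$, positivity of $\mathsf F$ gives

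$$
1-6\tau\le\frac{1-\tau}{1+\tau}-4\tau\le\mathsf Fb\le\frac{1+\tau}{1-\tau}-4\tau\le1 .
$$

Hence $0\le a\le12\tau\rho_0$. Set

$$
p_u(x):=w_u\bigl(\rho_0(x)b(\Phi x+\Gamma u)+a(x)\psi(\Phi x+\Gamma u)\bigr).
$$

By (5), this plan has initial density $\rho_0$ and final density $\rho'+E$, where

$$
E:=\psi\,(\mathsf Ba-4\tau).
$$

Thus $\int E=0$, $E$ vanishes outside $y_0+\mathbb B(r)$, and $|E|\le18\tau K'^2\le18\tau^{3/4}$. Moreover, (6) and (23) give

$$
p_u\le8K'^2w_u\rho_0\le e^{\alpha N}(D_+/M)^N\rho_0.\tag{24}
$$

We also need a Hölder bound on $E$. By (6), $\sum_uw_u\le(eD_+)^N$. So $\mathsf F$ and $\mathsf B$ have norm at most $e^{CN}$ for the norm $\|\cdot\|_\infty+[\cdot]_\gamma$. The denominators defining $a$ and $b$ can be replaced by their maxima with $1/2$, and $K'\le e^N$. It follows that $[E]_\gamma\le e^{C_7N}$, where $C_7$ depends only on $A$.

For $\gamma'\le\gamma$, we have

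$$
[E]_{\gamma'}\le(2\|E\|_\infty)^{1-\gamma'/\gamma}\,[E]_\gamma^{\gamma'/\gamma}.
$$

Since $\tau=e^{-\gamma\kappa_1N/2}$, a sufficiently small $\gamma'$ gives $[E]_{\gamma'}\le\tau^{1/2}$. This choice depends only on $C_7$, $\gamma$, and $\kappa_1$, as required.

**Step 3: Matching the target exactly.** Apply Proposition 4 to $E(y_0+r\,\cdot)$ and scale back. We obtain

$$
E=\sum_k\bigl(f_k-f_k(\cdot-rv_k)\bigr),
$$

where $f_k$ vanishes outside $y_0+\mathbb B(C_2r)$. Since $\mu\ge\tau^{1/4}$, we have $|f_k|\le C_2\tau^{1/2}\le\mu/(2\ell)$.

Hence $\theta_k:=\zeta+f_k$ takes values in $[0,\mu/\ell]$ and vanishes outside $y_0+\mathbb B(2C_2r)$. Consequently, $\theta_*:=\rho_{\rm f}-\sum_k\theta_k(\cdot-rv_k)$ is nonnegative, and

$$
\rho'+E=\theta_*+\sum_k\theta_k,\qquad\rho_{\rm f}=\theta_*+\sum_k\theta_k(\cdot-rv_k).\tag{25}
$$

Write $v_k=A^kBg_k$, and replace $U_{N-1-k}=\{0\}$ by $\{jrg_k:j\in[0,M)\}$ for $k\in[0,\ell)$. The resulting uniform schedule does not depend on the densities.

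Draw $(x_0,u)$ from $p$ and put $y:=\Phi x_0+\Gamma u$. Then select one index $k\in[0,\ell)\cup\{*\}$ with probability $\theta_k(y)/(\rho'+E)(y)$. If $k\ne*$, change $u_{N-1-k}$ from $0$ to $rg_k$. By (25), the new final state has density $\rho_{\rm f}$. The new joint law of $(x_0,u)$ is therefore a feasible plan.

This operation only splits the conditional probabilities of input sequences given $x_0$. The bound $e^{\alpha N}(D_+/M)^N$ on these probabilities in (24) thus persists, and (2) gives (8). Proposition 1 completes the proof.

## Appendix E. Proof of (12)

We adapt the classical count of positive variables at a vertex of a transportation polytope. Put $s_u:=\Phi^{-1}\Gamma u$ and $\widetilde\rho(x):=|\det\Phi|\rho_{\rm f}(\Phi x)$. The second constraint in (1) becomes

$$
\sum_up_u(x-s_u)=\widetilde\rho(x).
$$

Let $p$ be an extreme feasible plan. Let $Y$ be a finite nonempty subset of the additive group generated by the $s_u$, and put $Y':=Y+\{s_u:u\in\mathcal U\}$. For $x\in\mathbb R^n$, define

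$$
\mathcal V(x):=\{(g,u)\in Y\times\mathcal U:p_u(x+g)>0\}.
$$

Consider the following equations in unknowns $q_{g,u}$ indexed by $\mathcal V(x)$:

$$
\sum_uq_{g,u}=0\quad(g\in Y),\qquad\sum_{g+s_u=g'}q_{g,u}=0\quad(g'\in Y').\tag{26}
$$

We claim that, for almost every $x$, they have only the zero solution. Otherwise, there is a set $X$ of positive measure on which $\mathcal V(x)$ is constant, (26) has a nonzero solution $q$, and the corresponding values $p_u(x+g)$ have a positive lower bound. Shrink $X$ so that the sets $X+g$, $g\in Y$, are disjoint. Then $p'_u:=\sum_gq_{g,u}\mathbf 1_{X+g}$ is nonzero and has zero marginals. For small $c>0$, both $p+cp'$ and $p-cp'$ are feasible. This contradicts extremality and proves the claim.

The number of unknowns in (26) is thus at most the number of nonempty equations. By feasibility, for almost every $x$,

$$
\#\mathcal V(x)\le\#\{g\in Y:\rho_0(x+g)>0\}+\#\{g'\in Y':\widetilde\rho(x+g')>0\}.
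$$

Integrating over $x$ and dividing by $\#Y$ gives

$$
\sum_u\operatorname{vol}\{p_u>0\}\le\operatorname{vol}\{\rho_0>0\}+\frac{\#Y'}{\#Y}\,\frac{\operatorname{vol}\{\rho_{\rm f}>0\}}{|\det\Phi|}.
$$

The group is isomorphic to $\mathbb Z^d$ for some $d\ge0$. Taking larger and larger boxes for $Y$ makes $\#Y'/\#Y\to1$. This proves (12).

## References

[1] Y. Chen, T. T. Georgiou, and M. Pavon, "Stochastic control liaisons: Richard Sinkhorn meets Gaspard Monge on a Schrödinger bridge," *SIAM Review*, vol. 63, 2021.

[2] K. Ito and K. Kashima, "Maximum entropy optimal density control of discrete-time linear systems and Schrödinger bridges," arXiv:2204.05263.

[3] K. Ito and K. Kashima, "Maximum entropy density control of discrete-time linear systems with quadratic cost," arXiv:2309.10662.

[4] K. Ito and K. Kashima, "Control realization of Schrödinger bridges over discrete-time nonlinear systems via maximum-entropy distribution steering," arXiv:2610.17965.

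[5] F. Liu, G. Rapakoulias, and P. Tsiotras, "Optimal covariance steering for discrete-time linear stochastic systems," arXiv:2211.00618.

[6] K. Elamvazhuthi, P. Grover, and S. Berman, "Optimal transport over deterministic discrete-time nonlinear systems using stochastic feedback laws," arXiv:1804.03108.

[7] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[9] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[10] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[11] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

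[12] A. Bicchi, A. Marigo, and B. Piccoli, "On the reachability of quantized control systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[13] K. G. Hare and N. Sidorov, "Multidimensional self-affine sets: Non-empty interior and the set of uniqueness," *Studia Math.*, vol. 229, 2015.

[14] A. Shafiei, R. Shorten, and J. Marecek, "Shaping of invariant measures of iterated function systems," arXiv:2610.34172.

[15] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] T. Jordan, M. Pollicott, and K. Simon, "Hausdorff dimension for randomly perturbed self affine attractors," *Commun. Math. Phys.*, vol. 270, 2007.

[17] P. Erdős and A. Rényi, "Probabilistic methods in group theory," *J. Analyse Math.*, vol. 14, 1965.

[18] M. Laczkovich, "Equidecomposability and discrepancy; a solution of Tarski's circle-squaring problem," *J. Reine Angew. Math.*, vol. 404, 1990.

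[19] A. S. Marks and S. T. Unger, "Borel circle squaring," *Ann. of Math.*, vol. 186, 2017.

[20] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.
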